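\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Learning Variable Partitions by Greedy Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The cost of a partition of the $n$ variables of a function $F$ is the distance from $F$ to the sums of functions that each read a single block. Bogdanov and Wang (ITCS 2020) proved that if some partition into $k$ blocks has cost $\delta$, then one of cost $\OO(kn^2)(\delta+\eps)$ can be found from $\tilde{\OO}(n^2\,\mathrm{poly}(1/\eps))$ queries to $F$, both for the Hamming metric over $\Z_q$ and for $p$-norms over $\R$.

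We give a simpler proof, which also lowers the cost to $(n-1)(4\delta+2\eps)$ within the same query and time bounds. The algorithm lists the variables greedily and cuts the list at its $k-1$ weakest positions. One telescoping identity replaces the inductive gluing arguments of the original analysis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A function of many variables is easier to optimize, sample and learn when it is a sum of functions of disjoint groups of variables. Often the groups are unknown, the sum is only approximate, and the function is available only as a black box. Bogdanov and Wang~\cite{BW20}, motivated by reinforcement learning, asked how well the groups can be recovered under these conditions.

Let $F\colon \Sigma^n \to G$, where $\Sigma^n$ carries a product probability measure and $G$ is an Abelian group. A \emph{$k$-partition} $\cP = (P_1,\dots,P_k)$ divides the set of variables $[n]$ into $k$ non-empty blocks. Its cost, and the optimal cost, are
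\[
\delta(\cP) = \inf_{F_1,\dots,F_k} \norm{F(x) - F_1(x_{P_1}) - \dots - F_k(x_{P_k})},
\qquad
\delta_k(F) = \min_{\cP} \delta(\cP).
\]
Here $\norm{\cdot}$ is the Hamming metric or a $p$-norm, as defined in Section~\ref{sec:defs}. The main learning theorem of~\cite[Theorem~1]{BW20} provides an efficient algorithm that finds a $k$-partition of cost $\OO(kn^2)(\delta_k(F)+\eps)$.

\paragraph{Our contribution}
We give a short, self-contained proof of that theorem in a stronger form.

\begin{theorem}
\label{thm:main}
Suppose that $G=\R$, the metric is the $p$-norm for some $p \geq 1$, and $\norm{F}_{2p}\leq 1$; or that $G=\Z_q$ with the Hamming metric, in which case set $p=1$. Given $2\leq k\leq n$, parameters $\eps,\gamma\in(0,1)$, and oracle access to $F$, Algorithm~\ref{alg:greedy} returns a $k$-partition $\cP$ that with probability at least $1-\gamma$ satisfies
\[
\delta(\cP) \leq (n-1)\bigl(4\delta_k(F)+2\eps\bigr).
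\]
Its query complexity and running time are $\OO(16^p\, n^2\log(n/\gamma)/\eps^{2p})$.
\end{theorem}

The complexity bound in~\cite{BW20} is the same, with an unspecified constant in place of $16$. The moment assumption there is $\norm{F}_{2p}\leq M$ for a constant $M$. Applying Theorem~\ref{thm:main} to $F/M$ covers this case and only changes $2\eps$ to $2M\eps$. Bogdanov and Wang left open whether a factor of order $kn^2$ is necessary, and Theorem~\ref{thm:main} shows that it is not. Their separate theorems on additive error under the $2$-norm and on testing are not treated here.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Notation & Meaning & Notation & Meaning\\
\midrule
$x,y$ & independent random inputs & $\delta(\cP)$ & cost of the partition $\cP$\\
$A,B,C\subseteq[n]$ & sets of variables & $F[A]$ & $F$ at $x$ on $A$ and $y$ elsewhere\\
$AB$, $Aj$ & $A\cup B$, $A\cup\{j\}$ & $d(A,B)$ & dependence score\\
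\bottomrule
\end{tabular}
\end{table}

\paragraph{Ideas and techniques}
The algorithm of~\cite{BW20} measures the dependence between every two variables by a four-point test. Most of its analysis goes into passing from these pairwise scores to a decomposition of $F$. Each small score is turned into an approximate decomposition (Claim~6 there). A merging lemma and two inductions then handle bipartitions (Claims~14 and~15). A refinement lemma and a recurrence over powers of two handle general $k$ (Claims~16 and~12).

We apply the same test between a variable and a \emph{set} of variables, and all five claims give way to one identity. Walk from a random input $y$ to a random input $x$, one variable at a time and block after block. Compare each increment of $F$ with what it would have been had the earlier blocks stayed at $y$. The true increments add up to $F(x)-F(y)$, and the modified ones add up to a sum of functions of single blocks. Each discrepancy is exactly the four-point test between one variable and the union of the earlier blocks. So the cost of a partition is at most a sum of $n-1$ scores (Claim~\ref{claim:sound}).

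It is therefore enough to find a list of the variables with $k-1$ prefixes on which every later variable depends only weakly. Always appending the variable that depends most on the current prefix produces such a list. When the list first enters a new block of the optimal partition, the appended variable has a small score. Since that score was the largest, all the remaining variables have small scores too.

\paragraph{Relation to other learning, testing and cut problems}
We keep three things from~\cite{BW20}: the dependence score, which they trace to David et al.~\cite{DDGKS17}, its completeness, and its estimation by sampling. The last two are reproved in Claims~\ref{claim:compl} and~\ref{claim:est}. Obtaining a direct sum from the restrictions of $F$ through one well-chosen point is the idea behind the Shapka test of Dinur and Golubev~\cite[Theorem~3.2]{DG19}, and the walk from $y$ to $x$ is the standard hybrid argument. Four-point tests between sets of variables are also used to decompose black-box optimization problems~\cite{SKH18}.

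The greedy rule is the maximum adjacency ordering of Nagamochi and Ibaraki~\cite{NI92}, with dependence scores in the role of edge weights. Klimmek and Wagner~\cite{KW96} extended this ordering to hypergraphs, and Chekuri and Xu~\cite{CX16} split it at weak positions to approximate minimum cuts. Queyranne's version for symmetric submodular functions~\cite{Que98} underlies the $2$-norm bipartitioning algorithm of~\cite{BW20}. What we add is that the telescoping identity asks for precisely the scores that one such ordering controls. No submodularity is needed, and all $k$ and both kinds of metric are handled at once.

Later work on the subject includes the improved partitionability testers of Bogdanov and Prakriya~\cite{BP21} and the direct sum tests of Westover, Yu and Zheng~\cite{WYZ25}. We know of no earlier proof of the agnostic learning theorem other than the original one.

\section{Some definitions}
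\label{sec:defs}

For $g\in\R$ let $\abs{g}$ be the absolute value. For $g\in\Z_q$ let $\abs{g}$ be $0$ if $g=0$ and $1$ otherwise, and recall that $p=1$ in this case. Both metrics are then given by
\[
\norm{U} = \E\bigl[\abs{U}^p\bigr]^{1/p}
\]
for a $G$-valued random variable $U$. All functions are assumed measurable. We use two properties.
\begin{description}
\item[Triangle inequality:] $\norm{U\pm V}\leq\norm{U}+\norm{V}$.
\item[Fixing:] If $x$ and $y$ are independent, then $\norm{U(x,y_0)}\leq\norm{U(x,y)}$ for some value $y_0$. Indeed, $\norm{U(x,y)}^p$ is the average of $\norm{U(x,y_0)}^p$ over $y_0$.
\end{description}

From now on $x$ and $y$ are independent samples from the product measure on $\Sigma^n$. For $S\subseteq[n]$, let $F[S]$ be the value of $F$ at the hybrid input that agrees with $x$ on $S$ and with $y$ elsewhere. Every hybrid has the same distribution as $x$. We write unions by juxtaposition and identify $j$ with $\{j\}$. The \emph{dependence score} of two disjoint sets $A$ and $B$ is
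\[
d(A,B)=\norm{D_F(A,B)},\qquad\text{where}\quad D_F(A,B)=F[AB]-F[A]-F[B]+F[\emptyset].
\]
In particular $d(\emptyset,B)=0$. Let $C$ be disjoint from $A$ and $B$. Exchanging $x_i$ with $y_i$ for all $i\in C$ preserves the distribution of $(x,y)$ and turns $F[S]$ into $F[SC]$ for each $S\subseteq AB$. Hence
\begin{equation}
\label{eq:shift}
\norm{F[ABC]-F[AC]-F[BC]+F[C]} = d(A,B).
\end{equation}

In running times, preparing a random query and performing an arithmetic operation each count as one step, as is implicit in~\cite{BW20}.

\section{Bounding the cost of a partition}
\label{sec:cost}

This section compares costs with scores in both directions. First, a cheap partition forces small scores.

\begin{claim}[Completeness]
\label{claim:compl}
If the block of a partition $\cQ$ that contains $j$ is disjoint from $A$, then $d(A,j)\leq 4\delta(\cQ)$.
\end{claim}
\begin{proof}
Write $F=F_1+\dots+F_k+R$, where $F_i$ is any function of the $i$-th block of $\cQ$. Each $F_i$ ignores $j$ or ignores all of $A$, so $D_{F_i}(A,j)=0$. Therefore $D_F(A,j)=D_R(A,j)$, which is a signed sum of four terms of norm $\norm{R}$. Thus $d(A,j)\leq4\norm{R}$, and we take the infimum over $F_1,\dots,F_k$.
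\end{proof}

Conversely, one score per variable is enough to bound the cost.

\begin{claim}[Soundness]
\label{claim:sound}
Let $\cP=(P_1,\dots,P_k)$ be a partition. For $j\in P_i$ let $A_j=P_1\cdots P_{i-1}$ be the union of the earlier blocks. Then
\[
\delta(\cP)\leq\sum_{j\notin P_1} d(A_j,j).
\]
\end{claim}
\begin{proof}
For $j\in P_i$ let $C_j=\{\ell\in P_i:\ell<j\}$ and
\[
T_j=\bigl(F[A_jC_jj]-F[A_jC_j]\bigr)-\bigl(F[C_jj]-F[C_j]\bigr).
\]
By~\eqref{eq:shift}, $\norm{T_j}=d(A_j,j)$, which is zero for $j\in P_1$. Sum over all $j$, block after block and in increasing order within each block. The first differences telescope to $F(x)-F(y)$. The second differences telescope within block $P_i$ to $F[P_i]-F(y)$. Therefore
\begin{equation}
\label{eq:telescope}
F(x)-\sum_{i=1}^k F[P_i]+(k-1)F(y)=\sum_{j=1}^n T_j .
\end{equation}
By the triangle inequality the left side has norm at most $\sum_{j\notin P_1}d(A_j,j)$. Fix $y$ without increasing this norm. Now $F[P_i]$ is a function of $x_{P_i}$ alone, and the constant $(k-1)F(y)$ can be absorbed into one of these $k$ functions. So the norm is at least $\delta(\cP)$.
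\end{proof}

Finally, scores can be estimated by a median of means. The routine calculation is in Appendix~\ref{app:est}.

\begin{claim}[Estimation]
\label{claim:est}
Under the assumptions of Theorem~\ref{thm:main}, for $0<\eta\leq1/2$, any given score $d(A,j)$ can be estimated within $\eps$ with probability at least $1-\eta$ using $\OO(16^p\log(1/\eta)/\eps^{2p})$ queries and steps.
\end{claim}

\section{Variable partitioning by greedy ordering}
\label{sec:alg}

Algorithm~\ref{alg:greedy} builds a list $v_1,\dots,v_n$ of the variables. The number $s_t$ records the strongest estimated dependence of any later variable on the first $t$ variables. The list is cut where these numbers are smallest. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Partitioning via a greedy ordering}
\label{alg:greedy}
\begin{algorithmic}[1]
\State {\bfseries Input:} number of blocks $k$, accuracy $\eps$, failure probability $\gamma$
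\State {\bfseries Output:} $k$-partition $\cP$
\State Let $v_1$ be any variable;
\For{$t=1,\dots,n-1$}
\State Let $W_t=\{v_1,\dots,v_t\}$;
\State For each $j\notin W_t$, compute a fresh estimate $\hat d(W_t,j)$ by Claim~\ref{claim:est} with $\eta=\gamma/n^2$;
\State Let $s_t=\max_{j\notin W_t}\hat d(W_t,j)$, and let $v_{t+1}$ attain the maximum;
\EndFor
\State Select the $k-1$ positions $t$ with the smallest $s_t$, and cut the list after $v_t$ at each of them;
\State Return the resulting intervals $\cP=(P_1,\dots,P_k)$, from left to right;
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:greedy}
If every estimate computed by Algorithm~\ref{alg:greedy} is within $\eps$ of the true score, then $\delta(\cP)\leq(n-1)(4\delta_k(F)+2\eps)$.
\end{proposition}

\subsection{Proofs of Proposition~\ref{prop:greedy} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
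Take a block of an optimal $k$-partition that does not contain $v_1$, and let $v_{t+1}$ be its first member in the list. The block is disjoint from $W_t$, so Claim~\ref{claim:compl} gives
\begin{equation}
\label{eq:weak}
s_t=\hat d(W_t,v_{t+1})\leq 4\delta_k(F)+\eps .
\end{equation}
There are $k-1$ such blocks, and they yield $k-1$ different positions $t$. The algorithm selects the $k-1$ smallest values $s_t$, so~\eqref{eq:weak} holds at every selected position.

Now let $j\notin P_1$. The union $A_j$ of the intervals preceding that of $j$ equals $W_t$ for a selected position $t$, and $j\notin W_t$. Since $s_t$ is a maximum over all such $j$,
\[
d(A_j,j)\leq\hat d(W_t,j)+\eps\leq s_t+\eps\leq 4\delta_k(F)+2\eps .
\]
At most $n-1$ variables lie outside $P_1$, so Claim~\ref{claim:sound} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm computes $\binom n2$ estimates. Each uses fresh samples, so conditioned on the preceding run its error exceeds $\eps$ with probability at most $\gamma/n^2$. By a union bound, Proposition~\ref{prop:greedy} applies with probability at least $1-\gamma$. By Claim~\ref{claim:est} the estimates take $\OO(16^pn^2\log(n/\gamma)/\eps^{2p})$ queries and steps in total. The rest of the algorithm takes $\OO(n^2)$ steps.
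\end{proof}

\subsection{Non-adaptive partitioning}

Algorithm~\ref{alg:greedy} chooses its queries adaptively. The theorem of~\cite{BW20} allows this, but the algorithm given there happens to be non-adaptive. It estimates $d(i,j)$ for all pairs, and deletes the edges of the complete graph on $[n]$ in increasing order of their estimates until there are $k$ components. Although Theorem~\ref{thm:main} does not need it, we note that Claim~\ref{claim:sound} also shortens the analysis of that algorithm and removes the factor $k$ from it.

\begin{corollary}
\label{cor:pairs}
Every partition satisfies $\delta(\cP)\leq\sum d(i,j)$, where the sum is over the unordered pairs $\{i,j\}$ separated by $\cP$. If all its estimates are within $\eps$, the edge deletion algorithm returns a $k$-partition of cost at most $\binom n2(4\delta_k(F)+2\eps)$.
\end{corollary}
\begin{proof}
For distinct $i,j\notin A$ we have
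\[
D_F(Ai,j)-D_F(A,j)=F[Aij]-F[Ai]-F[Aj]+F[A],
\]
which has norm $d(i,j)$ by~\eqref{eq:shift}. Adding the elements of $A_j$ one at a time gives $d(A_j,j)\leq\sum_{i\in A_j}d(i,j)$. The first statement now follows from Claim~\ref{claim:sound}.

By Claim~\ref{claim:compl}, every pair separated by an optimal partition has estimate at most $4\delta_k(F)+\eps$. Once all these edges are deleted there are at least $k$ components. A deletion adds at most one component, so the algorithm stops by then. Every pair separated by its output is a deleted edge, and thus has score at most $4\delta_k(F)+2\eps$.
\end{proof}

\appendix

\section{The sampling estimate}
\label{app:est}

\begin{proof}[Proof of Claim~\ref{claim:est}]
One sample of $Z=\abs{D_F(A,j)}^p$ takes four queries, and $\E[Z]=d(A,j)^p$. Over $\R$ the triangle inequality gives $\E[Z^2]\leq(4\norm{F}_{2p})^{2p}\leq16^p$. Over $\Z_q$ we have $\E[Z^2]\leq1$. By Chebyshev's inequality, the mean of $\lceil4\cdot16^p/\eps^{2p}\rceil$ independent samples misses $\E[Z]$ by more than $\eps^p$ with probability at most $1/4$.

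Let $r$ be the least odd integer that is at least $8\ln(1/\eta)$. By Hoeffding's inequality, the median of $r$ independent such means misses by more than $\eps^p$ with probability at most $e^{-r/8}\leq\eta$. Compute the median by linear-time selection and output its $p$-th root. Since $\abs{a-b}^p\leq\abs{a^p-b^p}$ for all $a,b\geq0$ and $p\geq1$, the output is within $\eps$ of $d(A,j)$ whenever the median is within $\eps^p$ of $\E[Z]$.
\end{proof}

\end{document}
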